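# The Size of Private Weak Nets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weak $\epsilon$-net of a set $P$ of $n$ points in $\mathbb{R}^d$ is a set that meets every convex set containing $\epsilon n$ points of $P$. Feldman, Fiat, Kaplan and Nissim [STOC 2009] introduced differentially private approximate weak nets, for boxes, as a step towards private coresets. They also noted that privacy does not force a coreset to be large. We ask whether privacy can force a *net* to be large, perhaps larger than $P$ itself.

We first construct, in every fixed dimension, private approximate weak nets for all convex sets with $\epsilon^{-\lceil d/2\rceil}$ points, up to logarithmic factors. The construction needs $\epsilon n$ to be only polylogarithmic, and it runs in polynomial time at inverse-polynomial precision.

We then prove that the exponent $\lceil d/2\rceil$ is optimal in this regime, in every dimension, even under approximate differential privacy. A private net may thus need $n^{\lceil d/2\rceil-o(1)}$ points, although $P$ is always a net for itself. The lower bound shows that a smaller net must reveal low-order bits of individual input points.

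**Keywords:** Weak $\epsilon$-nets, differential privacy, convex sets.

## 1. INTRODUCTION

Differential privacy [10] requires that moving one input point barely changes the distribution of an algorithm's output. It is especially useful for summaries that are published once and then consulted freely. Two standard summaries of a point set are coresets, which preserve the values of queries, and nets, which place a point in every region that holds much of the data.

Feldman, Fiat, Kaplan and Nissim [12] gave private versions of both. They remarked that their private coreset might have more points than the input, and that this is harmless, since an ordinary coreset algorithm can shrink it after publication. The remark raises a question about their other object: *can privacy force a net to have more points than the set it summarizes?*

**Private Nets.**

Call a set *heavy* if it contains at least $\epsilon n$ of the $n$ input points. A private net cannot be chosen from the input, so it has to be a weak net. It also cannot meet every heavy set exactly. As in [12], we ask that it come within a small distance $\gamma$ of each one. The construction in [12, Section 5.1] handles boxes, using $(2d/\epsilon)^d$ points. We consider all convex sets, the classical setting for weak nets.

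Without privacy the input is itself a net, so $n$ points always suffice. We show that with privacy this remains true up to logarithmic factors in the plane, and fails by a polynomial factor in every dimension $d\ge3$.

### 1.1 Our Contributions

Throughout, $d$ is fixed and $k=\lceil d/2\rceil$. The privacy parameter is $\alpha$, the failure probability is $\delta$, and $\ell=\log(1/(\gamma\delta))$.

1. **Private nets for convex sets:** If $\alpha\epsilon n\ge C\ell^{d+3}$, a private net with $O((\ell^{d+4}/\epsilon)^{k})$ points can be computed in time polynomial in $n$ and $1/\gamma$ (Theorem 4.1). Every net point is a weighted average of at most $k$ points from a small private base set, shifted along one fixed axis.

2. **A matching lower bound:** If $d\ge 3$, $\alpha\epsilon n\ge1$ and $\gamma\le\epsilon^C$, every private scheme needs
$$\Omega\big(\epsilon^{-k}/(\alpha\epsilon n)^{k(k-1)/2}\big)$$
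points (Theorem 6.1). This holds for approximate differential privacy as well.

3. **The price of privacy:** Let $\gamma$ be a large enough fixed power of $\epsilon$, and let $\alpha\epsilon n$ be a large enough polylogarithm. The two bounds then agree up to logarithmic factors. For $\alpha=1$ the optimal size is $n^{\lceil d/2\rceil\pm o(1)}$, against at most $n$ without privacy (Corollary 6.5).

We do not determine the optimal size when $\alpha\epsilon n$ is a power of $1/\epsilon$. For large enough $n$, private nets are as small as ordinary ones (Section 3).

**Potential Applications.**

1. **Menus of locations:** For agents who want a facility close to them, the Pareto optimal locations form the convex hull of their positions. A private net is a public menu that offers every coalition of $\epsilon n$ agents a location within $\gamma$ of one that is Pareto optimal for it.

2. **Objectives chosen after publication:** Let $g$ be any convex 1-Lipschitz function. Some net point has value at most $\gamma$ above the $\lceil\epsilon n\rceil$-th smallest value of $g$ on the input.

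Both guarantees are equivalent to the net property, so the lower bound applies to both.

### 1.2 Related Work

Weak nets of size independent of $n$ exist in every dimension [1]. Their exponent was lowered to $d$ in [7] and to about $d-1/2$ by Rubin [21], and in the plane $O(\epsilon^{-3/2})$ points suffice [22]. These nets are exact and their size does not depend on any precision parameter, so Theorem 4.1 does not supersede them. For lower bounds on ordinary nets see Bukh, Matoušek and Nivasch [6] and the recent papers [4, 22]. No such bound can exceed the number of input points.

For convex ranges, earlier private algorithms find a single point in the convex hull [3, 17]. We know of no earlier bounds for private weak nets with respect to convex sets.

Generating a weak net from a small base set is an idea of Mustafa and Ray [20], developed by Har-Peled and Jones [15]. Keeping the smaller side of a Radon partition goes back to [2], and vertical lines are used in [7, 21]. We compute the base set by combining iterative reweighting [5] with individual privacy charging [16] and the subsampling argument of Ghazi *et al.* [14]. Under approximate privacy, the relative-error release of [13] could serve the same purpose.

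The lower bound starts from a polynomial version of Elekes's grid [11]. Lifting a planar configuration by a Veronese map to obtain faces of a polytope is a known device; see, *e.g.*, [9]. The proof of Lemma 6.2 is modelled on the use of stresses in generic rigidity [8].

## 2. DEFINITIONS

An input is a multiset $P$ of $n$ points in $[0,1]^d$, where $n$ is public. Two inputs are *neighbors* if one is obtained from the other by moving one point. Distances are Euclidean. We assume $0<\alpha\le1$ and $0<\epsilon,\gamma,\delta\le1/2$. Unless stated otherwise, constants depend only on $d$. For $p\in\mathbb{R}^d$ we write $\hat p=(1,p)\in\mathbb{R}^{d+1}$.

DEFINITION 2.1. *An algorithm $\mathcal A$ is $(\alpha,\eta)$-differentially private if*
$$\Pr[\mathcal A(P)\in E]\le e^\alpha\Pr[\mathcal A(P')\in E]+\eta$$
*for all neighbors $P,P'$ and all events $E$. It is $\alpha$-differentially private if this holds with $\eta=0$.*

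DEFINITION 2.2. *A finite set $S\subset\mathbb{R}^d$ is a $\gamma$-approximate weak $\epsilon$-net of $P$ if $\mathrm{dist}(S,K)\le\gamma$ for every convex $K$ with $|K\cap P|\ge\epsilon n$.*

DEFINITION 2.3. *An $(\alpha,\epsilon,\gamma,\delta)$-private net scheme is an algorithm $\mathcal A$ with two properties:*

- **Privacy:** *$\mathcal A$ is $\alpha$-differentially private.*
- **Utility:** *For every $P$, with probability at least $1-\delta$, the set $\mathcal A(P)$ is a $\gamma$-approximate weak $\epsilon$-net of $P$.*

*Its size, $\mathrm{size}(\mathcal A)$, is the largest number of points it can output.*

Appendix A lists the standard tools that we use. A packing argument, of the kind used in [12], explains why $\gamma$ is needed.

CLAIM 2.4. *Every private net scheme satisfies $\mathrm{size}(\mathcal A)\ge \frac12e^{-\alpha\lceil\epsilon n\rceil}(2\gamma)^{-d}$.*

PROOF. Fix $P$, and obtain $P_x$ by moving $\lceil\epsilon n\rceil$ of its points to $x\in[0,1]^d$. The set $\{x\}$ is heavy for $P_x$. By Fact A.1,
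$$\Pr[\mathrm{dist}(\mathcal A(P),x)\le\gamma]\ge\tfrac12e^{-\alpha\lceil\epsilon n\rceil}.$$
The average of the left side over $x$ is at most $\mathrm{size}(\mathcal A)(2\gamma)^d$. □

Thus $\gamma=0$ is impossible. Moreover, for small $\gamma$, beating the trivial grid of $O(\gamma^{-d})$ points by a polynomial factor requires $\alpha\epsilon n=\Omega(\log(1/\gamma))$.

## 3. AN EXISTENTIAL BOUND FOR LARGE INPUTS

We first record what the exponential mechanism gives. Let $\mathrm{net}_d(\epsilon)$ be the worst-case size of a smallest ordinary weak $\epsilon$-net of a multiset in $\mathbb{R}^d$.

CLAIM 3.1. *If $\alpha\epsilon n\ge C\big(\mathrm{net}_d(\epsilon/2)\log(1/\gamma)+\log(1/\delta)\big)$, there is a private net scheme of size at most $\mathrm{net}_d(\epsilon/2)$. It need not be efficient.*

PROOF. Fix a grid of $O(\gamma^{-d})$ points that comes within $\gamma$ of every point of the cube. The candidates are its subsets of size at most $\mathrm{net}_d(\epsilon/2)$. The loss of a candidate $S$ is the largest number of input points in a convex set at distance more than $\gamma$ from $S$. This loss has sensitivity one.

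Take an ordinary $(\epsilon/2)$-net, discard its points outside the cube, and round the others to the grid. The result has loss below $\epsilon n/2$. Now apply Fact A.2. □

This scheme needs each heavy set to contain more points than the entire net. The rest of the paper concerns heavy sets that are nearly as small as Claim 2.4 permits.

## 4. EFFICIENT PRIVATE NETS FOR CONVEX SETS

THEOREM 4.1. *There is a constant $C$ such that, if $\alpha\epsilon n\ge C\ell^{d+3}$, there is an $(\alpha,\epsilon,\gamma,\delta)$-private net scheme of size*
$$O\big((\ell^{d+4}/\epsilon)^{\lceil d/2\rceil}\big).$$
*Its running time is polynomial in $n$ and $1/\gamma$.*

**Private Hitting Sets.**

We access the data only through the following tool, which is proved in Section 5.

LEMMA 4.2. *Let $\mathcal F$ be a family of nonempty subsets of a finite set $X$, with $|X|\ge2$. Put $L=\lceil\log_2|X|\rceil$ and $\Lambda=\ln(4L|\mathcal F|/\delta)$, and suppose $64L\Lambda/\alpha\le\tau\le n$.*

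*There is an $\alpha$-differentially private algorithm that, given $P\in X^n$, outputs a set $H\subseteq X$ of at most $\lceil17nL\Lambda/\tau\rceil$ elements. With probability at least $1-\delta$, the set $H$ meets every $R\in\mathcal F$ with $|R\cap P|\ge\tau$. The running time is polynomial in $n$, $|X|$ and $|\mathcal F|$.*

**Outline of the Construction.**

There are too many convex sets to apply the lemma to them directly. We proceed in three steps.

1. We attach a region to each vertex of each grid simplex. Every heavy convex set nearly contains a simplex whose regions all hold many input points (Section 4.1).
2. Given one point from each region, at most $k$ of these points generate a point of the simplex (Section 4.2).
3. We hit the well-populated regions privately, and output everything that the hitting set generates (Section 4.3).

### 4.1 Simplices with Heavy Regions

Let $N_0=\lceil\sqrt d/\gamma\rceil$, $G=2d(d+2)$ and $N=GN_0$. Scale the cube to $[0,N]^d$ and divide it into $N_0^d$ *cells* of side $G$. The *sites* of the cell with lowest corner $z$ are the integer points $z+\{0,\dots,G-1\}^d$. Assign every input point, by a fixed rule, to a cell containing it. The point is then within $\gamma N$ of every site of its cell.

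Let $e$ be the last unit vector of $\mathbb{R}^d$, and let $e^*=(0,e)\in\mathbb{R}^{d+1}$. For a tuple $\mathbf p=(p_0,\dots,p_d)$ of sites, put $D=\det(\hat p_0,\dots,\hat p_d)$. Let $D_i$ be the same determinant with $\hat p_i$ replaced by $e^*$. These $d+2$ determinants are integers of absolute value at most $\Delta=(d+1)!\,N^d$.

Call $\mathbf p$ *regular* if none of the determinants is zero. Let $c=1/(10k)$. The *color* of a regular tuple records, for each of its determinants $D'$, the sign of $D'$ and the integer $\lfloor\log_{1+c}|D'|\rfloor$.

For regular $\mathbf p$, the *region* $R_i(\mathbf p)$ is the set of sites $y$ such that replacing $p_i$ by $y$ gives a regular tuple of the same color. Since $D_i$ does not depend on $p_i$, varying $p_i$ alone produces at most
$$\chi=(2+2\log_{1+c}\Delta)^{d+1}=O(\ell^{d+1})$$
colors. Put $\theta=1/(4(d+1)\chi)$.

LEMMA 4.3. *Let $K$ be a heavy convex set. There is a regular tuple $\mathbf p$ of sites, all within $\gamma N$ of $K$, such that for every $i$ at least $\theta\epsilon n$ input points are assigned to cells having a site in $R_i(\mathbf p)$.*

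PROOF. Choose a uniform point of $K\cap P$, and then a uniform site of its cell. Let $\mu$ be the distribution of this site. Draw $p_0,\dots,p_d$ independently from $\mu$.

Each determinant is a nonzero polynomial of degree at most $d$ in the coordinates. Given the cells, the coordinates are independent and uniform on sets of size $G$. By the Schwartz–Zippel lemma, $\mathbf p$ is regular with probability at least $1-d(d+2)/G=1/2$.

Now fix all entries except $p_i$. The sites that complete a regular tuple fall into at most $\chi$ color classes, and $R_i(\mathbf p)$ is the class containing $p_i$. The classes of measure below $\theta$ have total measure at most $\chi\theta$. Hence
$$\Pr[\mathbf p\text{ is regular and }\mu(R_i(\mathbf p))<\theta\text{ for some }i]\le(d+1)\chi\theta=\tfrac14 .$$

So some regular tuple in the support has $\mu(R_i(\mathbf p))\ge\theta$ for all $i$. For this tuple and each $i$, at least a $\theta$ fraction of $K\cap P$ is assigned to cells with a site in $R_i(\mathbf p)$. □

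### 4.2 Piercing a Simplex from Half of its Regions

Let $W$ be the set of integer powers of two in $[1/\Delta,4\Delta]$, so $|W|=O(\ell)$.

LEMMA 4.4. *Let $\mathbf p$ be regular, and let $y_i\in R_i(\mathbf p)$ for $0\le i\le d$. There are a set $I$ with $1\le|I|\le k$, weights $w_i\in W$ and a sign $\sigma$ such that*
$$\frac{\sum_{i\in I}w_iy_i+\sigma e}{\sum_{i\in I}w_i}\in\mathrm{conv}\{p_0,\dots,p_d\}.\tag{1}$$

PROOF. By Cramer's rule, $e^*=\sum_j\lambda_j\hat p_j$ with $\lambda_j=D_j/D$. Thus $1/\Delta\le|\lambda_j|\le\Delta$. The first coordinate gives $\sum_j\lambda_j=0$, so both signs occur. Choose $\sigma$ so that $I=\{j:\sigma\lambda_j<0\}$ has at most $\lfloor(d+1)/2\rfloor=k$ elements.

Write $\hat y_i=\sum_ja_{ij}\hat p_j$. Replacing $p_i$ by $y_i$ turns $D$ into $a_{ii}D$. For $j\ne i$, it turns $D_j$ into
$$(a_{ii}\lambda_j-a_{ij}\lambda_i)D=(a_{ii}-a_{ij}\lambda_i/\lambda_j)D_j .$$
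The color is unchanged, so both multipliers lie in $[1-c,1+c]$. Therefore
$$a_{ii}\ge1-c,\qquad |a_{ij}\lambda_i|\le2c|\lambda_j|\quad(j\ne i).\tag{2}$$

For $i\in I$, choose $w_i\in W$ with $2|\lambda_i|\le w_i<4|\lambda_i|$. Expand $v=\sum_{i\in I}w_i\hat y_i+\sigma e^*$ in the basis $\hat p_0,\dots,\hat p_d$. By Eq. (2), the coefficient of $\hat p_j$ for $j\notin I$ is at least $(1-8kc)|\lambda_j|$. For $j\in I$ it is at least
$$\big(2(1-c)-1-8(k-1)c\big)|\lambda_j|\ge(1-8kc)|\lambda_j| .$$
All coefficients are therefore positive. Their sum is the first coordinate of $v$, which is $\sum_{i\in I}w_i$. Dividing $v$ by this sum gives Eq. (1). □

### 4.3 The Net

PROOF OF THEOREM 4.1. Let $X$ be the set of cells. For each regular $\mathbf p$ and each $i$, put into $\mathcal F$ the set of cells having a site in $R_i(\mathbf p)$. This family does not depend on the input, and $|\mathcal F|\le(d+1)N^{d(d+1)}$. Hence $L,\Lambda=O(\ell)$.

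Apply Lemma 4.2 to the cells of the input points, with $\tau=\theta\epsilon n$. Its hypothesis holds when $C$ is large enough. Let $Y$ be the set of all sites of the cells in $H$, so that $|Y|=O(\ell^{d+3}/\epsilon)$.

Output every point that has the form on the left of Eq. (1), with at most $k$ points $y_i\in Y$, weights in $W$ and $\sigma=\pm1$, scaled back by $1/N$. There are at most $2k(|Y||W|)^k$ such points, which gives the size and time bounds. The output is a function of $H$, so it is private.

Suppose that the algorithm of Lemma 4.2 succeeds, and let $K$ be any heavy convex set. Then $Y$ meets all regions of the tuple given by Lemma 4.3. By Lemma 4.4, some output point lies in the convex hull of that tuple. The $\gamma$-neighborhood of $K$ is convex and, after rescaling, contains the tuple. It therefore contains this output point. □

## 5. PRIVATE HITTING SETS

We now prove Lemma 4.2.

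### 5.1 The Algorithm

1. Keep each input point independently with probability $q=\alpha/4$. Call the sample $P'$.
2. Give every $x\in X$ the weight $w(x)=2^{-L}$.
3. Visit the sets $R\in\mathcal F$ in a fixed order. While $w(R)<1$, test whether
$$|R\cap P'|+Z\ge q\tau/4,$$
using a fresh $Z\sim\mathrm{Lap}(2L)$. If the test passes, double all weights in $R$. If it fails, go to the next set.
4. Output $\lceil17nL\Lambda/\tau\rceil$ independent draws from the distribution proportional to $w$.

### 5.2 Analysis

A weight is doubled only while it is below one. So in every execution, each $x\in X$ belongs to the tested set in at most $L$ passed tests. Each set is tested at most $L$ times.

**Privacy.** The sequence $\omega$ of test outcomes determines the weights, so it suffices to show that $\omega$ is private. For a fixed sample, the probability of $\omega$ is a product with one factor per test.

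Add a point $x$ to the sample. The factors of failed tests do not increase. The factor of a passed test changes only if its set contains $x$, and then it grows by a factor of at most $e^{1/(2L)}$. So the probability of $\omega$ grows by a factor of at most $e^{1/2}<2$.

Now add $x$ to the input, keeping the parameters fixed. It enters the sample with probability $q$, so the probability of $\omega$ is multiplied by a number in $[1-q,1+q]$. Moving one point therefore changes this probability by a factor of at most $(1+q)/(1-q)\le e^\alpha$.

**Utility.** We have $q\tau\ge16L\Lambda$. By Fact A.3 and Chernoff's bounds, each of the following statements fails with probability at most $L|\mathcal F|e^{-\Lambda}=\delta/4$:

- Every noise variable satisfies $|Z|\le q\tau/8$.
- Every $R\in\mathcal F$ with $|R\cap P|\ge\tau$ has $|R\cap P'|\ge q\tau/2$.
- $|P'|\le2qn$.

Assume all three. A set with $|R\cap P|\ge\tau$ never fails a test, so it ends with $w(R)\ge1$.

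Each passed test involves at least $q\tau/8$ sample points, and each sample point is involved in at most $L$ passed tests. So at most $16nL/\tau$ tests pass. Each adds less than one to the total weight, which therefore ends at most $1+16nL/\tau\le17nL/\tau$.

Step 4 thus misses a given set of weight at least one with probability at most $e^{-\Lambda}$. A union bound over $\mathcal F$ completes the proof. □

## 6. A LOWER BOUND ON THE SIZE OF PRIVATE NET SCHEMES

THEOREM 6.1. *For every $d\ge3$ there is a constant $C$ such that the following holds. If $\alpha\epsilon n\ge1$ and $\gamma\le\epsilon^C$, then every $(\alpha,\epsilon,\gamma,\delta)$-private net scheme satisfies*
$$\mathrm{size}(\mathcal A)=\Omega\left(\frac{\epsilon^{-k}}{(\alpha\epsilon n)^{k(k-1)/2}}\right),\qquad k=\lceil d/2\rceil .$$
*This remains true if $\mathcal A$ is only $(\alpha,\eta)$-differentially private, with $\eta\le1/(100\epsilon n)$.*

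We construct many flat heavy polytopes such that, whenever $d+1$ of them share a point, it lies on a face with fewer than $k$ vertices in one of them. We then perturb every vertex slightly. To come close to such a face, a net point has to predict the perturbation of one of its vertices, and privacy prevents this. Each net point then serves only $d$ polytopes.

### 6.1 Generic Projections

We need a projection to $d+1$ homogeneous coordinates that creates no accidental intersections.

LEMMA 6.2. *Let $L_1,\dots,L_M$ be $d$-dimensional linear subspaces of a coordinate space $V$. There is a linear map $\pi:V\to\mathbb{R}^{d+1}$, whose matrix has positive integer entries of size $O(M^{d+1})$, with these properties:*

*(a) $\pi$ is injective on every $L_i$, so each $\pi(L_i)$ is a hyperplane.*

*(b) If $d+1$ of these hyperplanes have linearly dependent normals, then some set $I$ of at least two of their indices satisfies*
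$$\bigcap_{i\in I}\pi(L_i)=\pi\Big(\bigcap_{i\in I}L_i\Big).\tag{3}$$

PROOF. Fix a basis of each $L_i$. Let $n_i(\pi)\in\mathbb{R}^{d+1}$ be the generalized cross product of the images of its $d$ basis vectors. The coordinates of $n_i(\pi)$ are polynomials of degree $d$ in the entries of $\pi$. This vector is nonzero exactly when $\pi$ is injective on $L_i$, and then it is normal to $\pi(L_i)$.

Call a nonempty set $I$ of at most $d+1$ indices *free* if the vectors $n_i(\pi)$, $i\in I$, are independent for some $\pi$. Singletons are free. For each free set, choose a maximal minor of these vectors that is not the zero polynomial. The product $\Phi$ of the chosen minors has degree $O(M^{d+1})$. Hence $\Phi(\pi)\neq0$ for some $\pi$ with entries in $\{1,\dots,\deg\Phi+1\}$.

At this $\pi$, and throughout a neighborhood of it, a nonempty set of at most $d+1$ normals is independent exactly when its index set is free. This gives (a).

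For (b), let $I$ be a minimal dependent subset of the given indices, so $|I|\ge2$. It is a minimal dependent set throughout the neighborhood. Its linear dependence is unique up to scale and has no zero coefficient. By Cramer's rule, the coefficients can be chosen to vary smoothly near $\pi$. Absorbing them into the normals, we get smooth nonzero normals $\nu_i$ with $\sum_{i\in I}\nu_i=0$ identically.

Take $s\in\bigcap_{i\in I}\pi(L_i)$, and write $s=\pi z_i$ with $z_i\in L_i$. For any matrix $E$ and all small $h$,
$$\nu_i(\pi+hE)\cdot(\pi+hE)z_i=0 .$$
Differentiating at $h=0$ gives $\dot\nu_i\cdot s+\nu_i\cdot Ez_i=0$. Sum over $I$. Since $\sum_i\dot\nu_i=0$, we get $\sum_i\nu_i\cdot Ez_i=0$ for every $E$. That is,
$$\sum_{i\in I}\nu_iz_i^{\mathsf T}=0 .$$

Each coordinate of the vectors $z_i$ thus gives a linear dependence among the $\nu_i$. Every such dependence has all its coefficients equal. So all the $z_i$ coincide, and $s\in\pi(\bigcap_{i\in I}L_i)$. The reverse inclusion is clear. □

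### 6.2 The Hard Input

We may assume $d=2k-1$. For even $d$, place the input in a facet of the cube and project the output orthogonally onto the hyperplane of that facet. Put
$$m=\lfloor1/\alpha\rfloor,\qquad t=\lceil\epsilon n/m\rceil,\qquad r=\lfloor1/(2\epsilon)\rfloor .$$
Since $\alpha\epsilon n\ge1$, we have
$$\epsilon n\le mt\le2\epsilon n,\qquad mtr\le n,\qquad t\le4\alpha\epsilon n.$$
If $t>\epsilon^{-2}$, the bound in Theorem 6.1 is at most a constant and there is nothing to prove. So assume $t\le\epsilon^{-2}$. We call a quantity *polynomially bounded* if it is at most $\epsilon^{-O(1)}$.

**The curves.** Let $U=\{1,\dots,t\}\times\{0,\dots,r-1\}$. Consider the polynomials $f(x)=\sum_{i<k}f_ix^i$ with integer coefficients $0\le f_i<r/(kt^i)$. Their number $M$ satisfies
$$r^k\ge M\ge(r/k)^k\,t^{-k(k-1)/2}.\tag{4}$$
Each graph $T_f=\{(x,f(x)):1\le x\le t\}$ lies in $U$. Graphs of distinct polynomials share at most $k-1$ points.

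**The lifting.** Define
$$v(x,y)=(1,x,\dots,x^{2k-2},\ y,xy,\dots,x^{k-1}y,\ y^2)\in V=\mathbb{R}^{3k}.$$
Every coordinate of $v(x,f(x))$ is a polynomial in $x$ of degree at most $2k-2=d-1$. Thus
$$v(x,f(x))=A_f\,(1,x,\dots,x^{d-1})^{\mathsf T}$$
for an integer matrix $A_f$ whose first $d$ rows form the identity. Its column space $L_f$ has dimension $d$. By the Vandermonde determinant, any $d$ or fewer of the vectors $v(u)$, $u\in T_f$, are independent.

Expanding the square shows that there is a linear functional $\varphi_f$ on $V$ with
$$\varphi_f(v(x,y))=(y-f(x))^2 .\tag{5}$$
It vanishes on $L_f$. The entries of $A_f$ and $\varphi_f$ are polynomially bounded.

**The projection.** Apply Lemma 6.2 to the spaces $L_f$. Replace the first row of $\pi$ by twice the sum of all its rows. This is an invertible change of coordinates, so (a) and (b) still hold. For $u\in U$ we now have
$$\pi v(u)=\kappa_u\hat a_u,$$
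where $a_u\in[0,1/2]^d$ and $\kappa_u$ is a polynomially bounded positive integer.

Let $n_f$ be the cross product of the columns of $\pi A_f$. It is a nonzero integer normal of $\pi(L_f)$ with polynomially bounded entries. The affine function $s\mapsto n_f\cdot\hat s$ is nonzero and vanishes at $a_u$ for $u\in T_f$, so its gradient is nonzero. Rescale it to a function $h_f$ whose gradient $g_f$ is a unit vector.

**The perturbation.** Let $\rho\le1/2$ be a positive parameter, fixed below. For $u\in U$, draw independent vectors $\xi_u$ uniformly from $[0,1]^d$, and put $p_u=a_u+\rho\xi_u$. The input $P$ has $m$ copies of each $p_u$, and its remaining points are at the origin. Each of the $M$ polytopes
$$K_f=\mathrm{conv}\{p_u:u\in T_f\}$$
is heavy.

### 6.3 Analysis

Let $J\subseteq T_f$ with $1\le|J|\le k-1$. The points $a_u$, $u\in J$, are affinely independent. For $s\in\mathbb{R}^d$, let $b^J_u(s)$, $u\in J$, be the barycentric coordinates of the orthogonal projection of $s$ onto their affine hull. These functions sum to one and do not depend on the perturbations.

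Given a number $B$, say that $s$ *exposes* $f$ if, for some such $J$,
$$\Big|h_f(s)-\rho\sum_{u\in J}b^J_u(s)\,g_f\cdot\xi_u\Big|\le B\rho^2 .\tag{6}$$

CLAIM 6.3. *There is a polynomially bounded $B\ge2$ such that the following holds for all $\rho\le1/B$ and all perturbations. If $s$ is within $\rho^2$ of $K_f$ for $d+1$ distinct polynomials $f$, then $s$ exposes one of them.*

PROOF. Write $O^*(x)$ for a quantity of norm at most $\epsilon^{-O(1)}x$. The hidden factors below do not depend on $\rho$, $s$ or the perturbations. We choose $B$ to exceed twice each of them.

For each of the $d+1$ polynomials there are convex weights $c_{f,u}$ with
$$\Big\|s-\sum_{u\in T_f}c_{f,u}\,p_u\Big\|\le\rho^2 .\tag{7}$$
Put $z_f=\sum_{u\in T_f}c_{f,u}v(u)/\kappa_u\in L_f$. Then $\pi z_f=\hat s+O^*(\rho)$, and hence $n_f\cdot\hat s=O^*(\rho)$.

If these $d+1$ normals were independent, Fact A.4 would give $\hat s=O^*(\rho)$. This contradicts $\|\hat s\|\ge1$. So Lemma 6.2 provides a set $I$ satisfying Eq. (3). Fix distinct $f,f'\in I$.

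Apply Fact A.4 to the matrix whose rows are the normals indexed by $I$. It shows that $\hat s$ is within $O^*(\rho)$ of the left side of Eq. (3). Thus $\hat s=\pi z+O^*(\rho)$ for some $z\in L_f\cap L_{f'}$.

Now $z_f-z\in L_f$ and $\pi(z_f-z)=O^*(\rho)$. The matrix $\pi A_f$ is injective, so Fact A.4 gives $z_f-z=O^*(\rho)$. Since $\varphi_{f'}(z)=0$, Eq. (5) yields
$$\sum_{u=(x,f(x))\in T_f}c_{f,u}\,\frac{(f(x)-f'(x))^2}{\kappa_u}=\varphi_{f'}(z_f-z)=O^*(\rho).$$

Let $J=T_f\cap T_{f'}$, so $|J|\le k-1$. All terms of the sum are nonnegative, and for $u\notin J$ the square is at least one. Therefore
$$\sum_{u\in T_f\setminus J}c_{f,u}=O^*(\rho).\tag{8}$$
In particular, $J$ carries at least half the weight and is nonempty.

By Eqs. (7) and (8), $\hat s=\sum_{u\in J}c_{f,u}\hat a_u+O^*(\rho)$. Hence $s$ is within $O^*(\rho)$ of the affine hull of $\{a_u:u\in J\}$, and
$$\sum_{u\in J}\big(b^J_u(s)-c_{f,u}\big)\hat a_u=O^*(\rho).$$
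These vectors $\hat a_u$ are independent, so Fact A.4 gives $b^J_u(s)=c_{f,u}+O^*(\rho)$ for $u\in J$.

Finally, $h_f(p_u)=\rho\,g_f\cdot\xi_u$ for $u\in T_f$, and $h_f$ is affine and 1-Lipschitz. By Eqs. (7) and (8),
$$h_f(s)=\rho\sum_{u\in T_f}c_{f,u}\,g_f\cdot\xi_u+O^*(\rho^2)=\rho\sum_{u\in J}b^J_u(s)\,g_f\cdot\xi_u+O^*(\rho^2).$$
This is Eq. (6). □

Fix this $B$, and set
$$\rho=\frac1{100\,k\sqrt d\,BMt^{k+1}} .$$
Since $1/\rho$ is polynomially bounded, we can choose $C$ so that $\epsilon^C\le\rho^2$.

CLAIM 6.4. *Suppose $\mathrm{size}(\mathcal A)\le M$. For every $f$, the probability that some point of $\mathcal A(P)$ exposes $f$ is at most $1/8$. The probability is over the perturbations and the coins of $\mathcal A$.*

PROOF. For $u\in T_f$, say that a set $S$ *predicts* $u$ if Eq. (6) holds for some $s\in S$ and some $J\ni u$ with $b^J_u(s)\ge1/k$. Barycentric coordinates sum to one. So if a point of $S$ exposes $f$, then $S$ predicts some $u\in T_f$.

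Obtain $P^u$ from $P$ by moving the $m$ copies of $p_u$ to the origin. For fixed perturbations, predicting $u$ is a property of the output alone. Apply Fact A.1, using $\alpha m\le1$, and average over the perturbations:
$$\Pr[\mathcal A(P)\text{ predicts }u]\le3\Pr[\mathcal A(P^u)\text{ predicts }u]+3m\eta .\tag{9}$$

Condition on $\mathcal A(P^u)$ and on all perturbations other than $\xi_u$. The vector $\xi_u$ is still uniform in $[0,1]^d$. There are at most $Mt^k$ relevant pairs $(s,J)$. For each of them, Eq. (6) confines $g_f\cdot\xi_u$ to a fixed interval of length at most $2kB\rho$.

Some coordinate of $g_f$ has absolute value at least $1/\sqrt d$, so such an interval has probability at most $2k\sqrt dB\rho$. Hence
$$\Pr[\mathcal A(P^u)\text{ predicts }u]\le2k\sqrt d\,B\rho\,Mt^k=\frac1{50t}.$$
Summing Eq. (9) over the $t$ points of $T_f$, and using $mt\le2\epsilon n$, gives at most $3/50+6\epsilon n\eta\le 6/50<1/8$. □

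PROOF OF THEOREM 6.1. We show that $\mathrm{size}(\mathcal A)\ge M/(2d)$, so we may assume $\mathrm{size}(\mathcal A)\le M$. By Claim 6.4 and Markov's inequality, with probability at least $3/4$ at least $M/2$ of the polynomials are not exposed by any output point. With probability at least $1/2$ the output is a $\gamma$-approximate net. Fix an outcome in which both events occur.

For each unexposed $f$, some output point is within $\gamma\le\rho^2$ of $K_f$. By Claim 6.3, one point does this for at most $d$ unexposed polynomials. The output therefore has at least $M/(2d)$ points. The theorem follows from Eq. (4), since $r\ge1/(4\epsilon)$ and $t\le4\alpha\epsilon n$. □

Combining the two theorems gives the exponent in every dimension.

COROLLARY 6.5. *Fix $d\ge1$ and a sufficiently large constant $a$. Let $\gamma=\epsilon^a$ and $\delta=1/3$, and let $\epsilon\to0$. There is a constant $C'=C'(d,a)$ such that, whenever*
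$$C'\log^{d+3}(1/\epsilon)\le\alpha\epsilon n\le\log^{O(1)}(1/\epsilon),$$
*the least size of a private net scheme is $\epsilon^{-\lceil d/2\rceil}$ up to a factor of $\log^{O(1)}(1/\epsilon)$. For $\alpha=1$ it is $n^{\lceil d/2\rceil}$ up to a factor of $\log^{O(1)}n$.*

PROOF. The upper bound is Theorem 4.1. For $d\ge3$ the lower bound is Theorem 6.1. For $d\le2$, put $\lceil\epsilon n\rceil$ points at each of $\Omega(1/\epsilon)$ locations that are more than $2\gamma$ apart. Each location needs its own net point. □

## APPENDIX

## A. STANDARD TOOLS

**Privacy.**

Any randomized function of a private output is private with the same parameters. Applying Definition 2.1 repeatedly gives the following.

FACT A.1. *If $\mathcal A$ is $(\alpha,\eta)$-differentially private and $P,P'$ differ in at most $m$ points, then $\Pr[\mathcal A(P)\in E]\le e^{\alpha m}(\Pr[\mathcal A(P')\in E]+m\eta)$ for every event $E$.*

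FACT A.2 ([18]). *Suppose that each of $Q$ candidates has a loss that changes by at most one between neighbors. There is an $\alpha$-differentially private algorithm that, with probability at least $1-\delta$, selects a candidate whose loss is within $(2/\alpha)\ln(Q/\delta)$ of the minimum.*

FACT A.3. *Let $Z\sim\mathrm{Lap}(b)$, the distribution with density $e^{-|z|/b}/(2b)$. Then $\Pr[|Z|>bx]=e^{-x}$ for $x\ge0$, and $\Pr[Z\ge z-1]\le e^{1/b}\Pr[Z\ge z]$ for all $z$.*

**Polynomials and Matrices.**

The Schwartz–Zippel lemma states that a nonzero polynomial of degree $D$ vanishes with probability at most $D/G$ when its variables are independent and uniform on sets of size $G$. See [19] for this lemma and for Chernoff's bounds.

FACT A.4. *Let $A$ be a matrix with $O(1)$ rows and columns, whose entries are rationals with numerators and denominators at most $\Psi\ge2$ in absolute value. Then $\mathrm{dist}(z,\ker A)\le\Psi^{O(1)}\|Az\|$ for every $z$.*

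PROOF. After clearing denominators, $A$ is an integer matrix with entries of size $\Psi^{O(1)}$. Up to sign, the product of the nonzero eigenvalues of $A^{\mathsf T}A$ is a nonzero coefficient of its characteristic polynomial, so the product is at least one. Each eigenvalue is at most $\Psi^{O(1)}$. Hence each nonzero eigenvalue is at least $\Psi^{-O(1)}$. □
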